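# Pricing a Wrong Model (Exactly) in Non-Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for non-stochastic control of unknown systems rest on a sensitivity bound: with strongly convex costs, a model with error $\epsilon$ adds regret of order $\epsilon^2T$ (Simchowitz, 2020). We ask which distance between model and plant governs this loss, and with what constant. The answer is the *gap metric* $\delta$ of robust control.

For quadratic tracking costs, we give a deterministic controller with bounded inputs whose competitive ratio against linear policies is arbitrarily close to $1/(1-\delta^2)$, simultaneously for all plants with $\delta<1$. It never estimates the plant, and the model may even have the wrong sign. The ratio is optimal for every plant: against an adaptive adversary, no controller with sublinear regret on the model does better. For small $\delta$, an efficient algorithm attains the sharp constant for all strongly convex costs, smooth or not, with polylogarithmic overhead.

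## 1 Introduction

A controller is designed on a model and run on a plant, and the two never agree. In non-stochastic control [ABH+19], where costs and disturbances are adversarial, Simchowitz [Sim20] showed that the disagreement is cheap if the costs are strongly convex. When the model's Markov parameters are within $\epsilon$ of the truth in $\ell_1$ norm, his Semi-ONS algorithm pays $\widetilde O(\epsilon^2T)$ rather than $\epsilon T$. This quadratic sensitivity is the source of $\sqrt T$ regret for unknown systems.

Yet $\epsilon$ cannot be the right measure of error. It changes with the feedback used to stabilize the plant, and it gives no useful guarantee once it is large. This paper finds the right measure, the exact constant, and the range over which they apply.

**Our Setting.** As in [Sim20], the dynamics are
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+e_t,\qquad x_1=0,$$
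and the learner knows a matrix $K$ for which $A_\star+B_\star KC_\star$ is stable. It observes $y_t$, plays $u_t=Ky_t+a_t$, and then observes a convex cost $\ell_t$. Let $v_t=(y_t,u_t)\in\mathbb R^p$, where $p=d_y+d_u$. Let $v^K=(y^K,Ky^K)$ be the trajectory that the same disturbances produce when $a=0$. Then
$$v=v^K+G*a,\qquad G=\begin{bmatrix}0\\I\end{bmatrix}+\begin{bmatrix}I\\K\end{bmatrix}G_y, \tag{1.1}$$
where $G_y$ is a stable, rational, strictly causal filter. Every such $G_y$ arises from some system, and we call $G$ a *plant*. The learner does not know $G$. It holds a *model* $\widehat G$ of the same form. We put $\Delta=G-\widehat G$, $\Delta_y=G_y-\widehat G_y$ and $\epsilon=\|\Delta\|_{\ell_1}$.

A benchmark policy $\pi$ plays $a^\pi=M*y^K$ for a causal filter $M$. Stabilizing linear dynamic controllers have this form [SSH20, Sim20]. We write $J_T=\sum_{t\le T}\ell_t(v_t)$ for total cost. The adversary may adapt to past inputs, and $J_T(\pi)$ is evaluated on the realized costs and disturbances.

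**Assumption 1.** For known $c\ge1$ and $\rho\in(0,1)$, the coefficients $G^{[i]}$ and $\widehat G^{[i]}$ have norm at most $c\rho^i$. The benchmark $\Pi$ consists of all policies with $\|M^{[i]}\|\le c\rho^i$. We set $R=c/(1-\rho)$.

### 1.1 Our Contributions

The gap $\delta$ is the sine of the largest angle between the noise-free trajectories of the plant and those of the model (Definition 2.1). We first consider tracking costs $\ell_t(v)=\|v-r_t\|^2$ with adversarial targets $r_t$.

**Theorem 3.1 (informal).** *One deterministic controller, given only $K$ and the model, keeps its inputs bounded and has competitive ratio arbitrarily close to $1/(1-\delta^2)$ on every plant with $\delta<1$.*

**Theorems 2.2 and 3.2 (informal).** *On each plant, no controller with sublinear regret on the model achieves a smaller ratio. On a small gap ball of radius $\delta$, no controller with bounded inputs achieves a smaller worst-case ratio.*

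For example, let the plant be $y_t=ku_{t-1}+e_t$, let the model use gain $\hat k$, and take $K=0$. Then
$$\delta=\frac{|k-\hat k|}{\sqrt{(1+k^2)(1+\hat k^2)}}.$$
If $k=10$ and $\hat k=-10$, then $\epsilon=20$, yet the wrong sign costs less than five percent. If $k=1$ and $\hat k=-1$, then $\epsilon=2$, yet sublinear regret on the model rules out any finite ratio on the plant.

For small gaps we handle general costs.

**Theorem 2.1 (informal).** *For $\alpha$-strongly convex costs with subgradients $g_t$ along the learner's trajectory, an efficient algorithm has regret at most $(1+\eta)\frac{\delta^2}{2\alpha}\sum_t\|g_t\|^2+\mathrm{poly}(\log T)$.*

The corresponding bound of [Sim20, Theorem 5.1] is $\widetilde O(\epsilon^2T+(\epsilon T)^{2/3})$. It needs smooth costs and a regularizer tuned to $\epsilon$. We remove the second term and both requirements, and our leading constant is optimal. As a consequence, we determine when the oblivious adversary assumed in [Sim20] for unknown systems can be dispensed with (Corollary 2.3).

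**Technical Contributions.** The difference between the learner's trajectory and a policy's is a noise-free trajectory of the plant. By a theorem of Georgiou, a causal filter converts it into a noise-free trajectory of the model, with relative error $\delta$. The learner should therefore make its gradients uncorrelated with the model's response to *every filter of its own past inputs and outputs*. We call this calibration. For small gaps it reduces to memoryless online learning, with no movement cost. For large gaps, the natural calibrating feedback can destabilize the plant. A winding number argument shows that whenever this happens, a sinusoid restores calibration instead.

### 1.2 Prior Work

For known dynamics, logarithmic regret under adversarial noise was established in [FS20, Sim20] and extended to general policy classes in [Xu26]. Unknown dynamics were treated in [HKS20, SSH20, Sim20, CH21]. Quadratic sensitivity appears in [MTR19] for LQR and in [SSH20] for semi-stochastic noise. The closest result to ours is that of [Sim20]. For stochastic LQR with a misspecified parameter basis, [LRM24] obtain a regret term quadratic in a distance between bases. The work [CGHM22] bounds $\ell_2$ gain under misspecification, and [Ho26] finds the exact worst-case value of a scalar adaptive control problem. We know of no earlier result identifying the exact cost of model error in regret or competitive ratio.

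The gap entered control in [ZE80] as a measure of robust stability; see [Geo88, GS90], and [Fre08] for adaptive controllers. Its relation to winding numbers is from [Vin93].

We borrow several other ideas:

- approachability and calibration [Bla56, FV98];
- fixed points of learned linear maps [GGM08];
- interleaved learners for delayed feedback [WO02];
- search through a dense sequence of candidates [Mår85];
- adapting a filter of past inputs and outputs through an approximate model, as in retrospective cost adaptive control [RXB17].

### 1.3 Organization and Notation

Section 2 treats small gaps and Section 3 treats all gaps. Sections 4 and 5 prove the two upper bounds. Appendix A contains omitted proofs, and Appendix B proves the lower bounds.

For a causal filter, $F(\lambda)=\sum_iF^{[i]}\lambda^i$, $\|F\|_{\ell_1}=\sum_i\|F^{[i]}\|_{\rm op}$, and $\|F\|_\infty=\sup_{|\lambda|=1}\|F(\lambda)\|_{\rm op}$. Juxtaposition of filters means convolution. For sequences, $\|\cdot\|$ is the $\ell_2$ norm and $\|\cdot\|_T$ is its restriction to $t\le T$. Signals vanish for $t\le0$.

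Let $X=[-K\;\;I]$ and $\chi=\|X\|_{\rm op}\ge1$. We repeatedly use
$$XG=X\widehat G=I,\qquad a=Xv.$$
Unless stated otherwise, $C$ depends only on $c,\rho,\chi$. A constant $C_G$ may also depend on the plant, the model and the accuracy parameters, but never on $T$ or the disturbances. Both may change between lines.

## 2 Sharp Sensitivity for Small Gaps

### 2.1 The Gap Metric

**Definition 2.1.** The *graph* of $G$ is the closed subspace $\mathcal V=\{G*a:a\in\ell_2\}$ of one-sided square-summable sequences. Define $\widehat{\mathcal V}$ likewise. The *directed gap* is
$$\vec\delta=\sup\{\mathrm{dist}(z,\widehat{\mathcal V}):z\in\mathcal V,\ \|z\|\le1\}.$$
The *gap* $\delta$ is the larger of $\vec\delta$ and the same quantity with the two graphs exchanged.

The graph consists of all finite-energy noise-free trajectories, so it does not depend on $K$. Clearly $\delta\le\chi\epsilon$. If $\delta<1$, then $\vec\delta=\delta$ [Kat66, Theorem I.6.34].

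Spectral factorization gives $G=G_0O$, where $G_0,O,O^{-1}$ are stable and rational and $G_0^*G_0=I$ on the circle. The same holds for $\widehat G$. Georgiou's theorem [Geo88] states that
$$\vec\delta=\inf_{Q\in H_\infty}\|G_0-\widehat G_0Q\|_\infty.$$
The infimum is attained by weak-$*$ compactness, and averaging with the conjugate makes the coefficients real. Undoing the normalization gives a real $Q_\star\in H_\infty$ with
$$\|(G-\widehat GQ_\star)(\lambda)x\|\le\vec\delta\,\|G(\lambda)x\|\quad\text{for a.e. }|\lambda|=1\text{ and all }x\in\mathbb C^{d_u}. \tag{2.1}$$
We need a finite version, proved in Appendix A.

**Lemma 2.1.** *Let $\bar\delta\in(0,1]$ satisfy $\bar\delta\ge\vec\delta$, and let $n\ge1$. Then $\epsilon\le C\bar\delta\log(e/\bar\delta)$. Moreover, there is a real filter $Q$ on lags $0,\dots,n$ with $\|Q-I\|_\infty\le C\bar\delta$ such that, for all $|\lambda|=1$ and $x\in\mathbb C^{d_u}$,*
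$$\|(G-\widehat GQ)(\lambda)x\|\le\delta_Q\|G(\lambda)x\|,\qquad \delta_Q=\bar\delta\Big(1+\frac{C\log^2(e/\bar\delta)}{n}\Big). \tag{2.2}$$

### 2.2 The Algorithm

Let $\hat y=y-\widehat G_y*a$ be the model's estimate of $y^K$. Our parameter is a pair $Z=(N_y,N_a)$ of filters on lags $0,\dots,m$. It ranges over
$$\mathcal Z=\{\|N_y\|_{\ell_1}\le2R,\ \|N_a\|_{\ell_1}\le\tfrac12\},$$
and has *residual*
$$\varrho_t(Z)=a_t-(N_y*\hat y)_t-(N_a*a)_t.$$
The residual is affine in $Z$. Note that $N_a$ includes lag zero.

> **Algorithm 1.** Given $\eta\in(0,1]$, set $\mu=\eta\alpha/(16\chi^2)$, $h=\lceil C\log T\rceil$ and $m=\lceil C\eta^{-1}\log^2(T/\eta)\rceil$. Run $h+1$ copies of Semi-ONS [Sim20] on $\mathcal Z$, with step size $1/(2\mu)$ and regularizer $1$. In round $t$:
>
> 1. Obtain $Z_t$ from copy $t\bmod(h+1)$.
> 2. Play the unique $a_t$ solving $\varrho_t(Z_t)=0$.
> 3. Record a subgradient $g_t\in\partial\ell_t(v_t)$ at the *observed* point $v_t$.
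> 4. After round $t+h$, give that copy the loss
> $$\phi_t(Z)=\mu\|\varrho_t(Z)\|^2-\langle b_t,\varrho_t(Z)\rangle,\qquad b_t=\sum_{i=0}^h\widehat G^{[i]\top}g_{t+i}.$$

We set $g_t=0$ for $t>T$. Step 2 is well defined because $\|N_a^{[0]}\|\le1/2$.

### 2.3 Guarantees

**Assumption 2.** Each $\ell_t$ is $\alpha$-strongly convex, and its subgradients at $v$ have norm at most $L\max\{1,\|v\|\}$, where $L\ge\alpha$. Also $\|v_t^K\|\le W$ for some $W\ge1$.

**Theorem 2.1 (Small gaps).** *Suppose Assumptions 1 and 2 hold, $T\ge2$, and $\delta\le\eta^2/C_0$, where $C_0$ depends only on $c,\rho,\chi$. Then Algorithm 1 satisfies $\|a_t\|\le8RW$ and, for every $\pi\in\Pi$,*
$$J_T(\mathsf{alg})-J_T(\pi)\le(1+\eta)\frac{\delta^2}{2\alpha}\sum_{t=1}^T\|g_t\|^2+\frac{CL^2W^2d_up}{\alpha\eta^2}\log^4\frac{TW}{\eta}.$$

The algorithm knows neither $\delta$ nor $W$. For tracking costs, the first term equals $(1+\eta)\delta^2J_T(\mathsf{alg})$. No controller can improve the coefficient $\delta^2$.

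**Theorem 2.2 (Minimax lower bound).** *Fix a model and a radius $0<\delta\le1/(8\chi\|\widehat G\|_\infty)$. There are plants $G_\pm$ within gap $\delta$ of $\widehat G$, policies $\pi_\pm$ with one-tap filters, and a constant target $r$ with the following property. For the cost $\|v-r\|^2$ and any controller, possibly randomized, an adaptive adversary with*
$$\|v_t^K\|\le C\big(1+\delta\max_{s<t}\|a_s\|\big)$$
*makes the controller's trajectory the same on both plants and ensures, on every sample path,*
$$J_T(\mathsf{alg})\ge T-C,\qquad\tfrac12\big(J_T^+(\pi_+)+J_T^-(\pi_-)\big)\le(1-\delta^2)J_T(\mathsf{alg})+C.$$
*Here $J_T^\pm$ is cost on $G_\pm$, and $C$ depends only on $\widehat G$ and $K$.*

**Corollary 2.3 (Unknown dynamics, adaptive adversary).** *Suppose no model is given and inputs must satisfy $\|a_t\|\le U$, where $U\le T^{1/4}$ exceeds a constant. Fix the dimensions, take $\alpha=2$, and fix the other constants in Assumptions 1 and 2 sufficiently large. Then the minimax regret against an adaptive adversary is $\widetilde\Theta(T/U^2)$. The upper bound is deterministic and needs no smoothness.*

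Thus, up to logarithms, $\sqrt T$ regret survives an adaptive adversary exactly when inputs of size $T^{1/4}$ are allowed.

## 3 From Small Gaps to All Gaps

Algorithm 1 needs $Q$ to be close to the identity. For large gaps it need not be. In the example with $k=10$ and $\hat k=-10$, the optimal $Q$ is negative. We now allow any $\delta<1$, for costs $\ell_t(v)=\|v-r_t\|^2$.

### 3.1 Calibration

Let $\mathcal F$ be the space of filters $\mathbb R^p\to\mathbb R^{d_u}$ on lags $0,\dots,m$, with the Frobenius inner product. Define the *energy* $\varepsilon_t$ and the vector $s_t\in\mathcal F$ by
$$\varepsilon_t=\|v_t\|^2+\|v_t-r_t\|^2,\qquad\langle F,s_t\rangle=\langle v_t-r_t,(\widehat GF*v)_t\rangle\quad(F\in\mathcal F).$$
The learner can compute both after round $t$. For an interval $I$, write $S_I=\sum_{t\in I}s_t$ and $E_I=\sum_{t\in I}\varepsilon_t$. Our goal is to keep $\|S_{[1,T]}\|$ small relative to $E_{[1,T]}$, using bounded inputs.

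### 3.2 The Algorithm and Guarantees

Fix a sequence $(\lambda_j,x_j)_{j\ge1}$ dense in $\{|\lambda|=1,\ \lambda\ne\pm1\}\times\{x\in\mathbb C^{d_u}:\|x\|=1\}$. Put $\Gamma=R\sqrt{m+1}$ and $B_k=4\Gamma k^34^k/\eta$.

> **Algorithm 2** (parameters $m$ and $\eta\le1$). Start at level $k=1$ and proceed in blocks. At the start of a block, let $S$ be the sum of all previous $s_t$. Set $F=S/\|S\|$, or $F=0$ if $S=0$. Run trials $0,1,\dots,k$ in order, moving on when the current trial fails.
>
> - **Trial 0.** Play $a_t=0$ for $k$ rounds. Thereafter play the solution $a_t$ of $(F*v)_t=0$. If the solution is not unique, does not exist, or has norm above $2^k$, play $0$ and declare failure.
> - **Trial $j\ge1$.** Play $a_t=2^k\,\mathrm{Re}(\lambda_j^{-t}x_j)$.
>
> A trial also fails when its *score*, the sum of $\langle F,s_t\rangle-\eta\varepsilon_t$ over its rounds, exceeds $k^24^k$.
>
> After each round, *abort* the block if $\varepsilon_t>k4^k$ or trial $k$ has failed. In that case, raise the level to the least $k'>k$ with $\varepsilon_t\le k'4^{k'}$. Otherwise, the block is *complete* once its energy reaches $B_k$.

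**Theorem 3.1 (All gaps).** *For every $\zeta\in(0,1)$ there are $m,\eta$, depending only on $\zeta,c,\rho,\chi,d_u$, with the following property. Suppose Assumption 1 holds, $\delta<1$, and $\|v_t^K\|,\|r_t\|\le W$ for some unknown $W\ge1$. Then Algorithm 2 satisfies $\sup_t\|a_t\|\le C_GW$ and, for all $T$ and $\pi\in\Pi$,*
$$(1-\delta^2-\zeta)\,J_T(\mathsf{alg})\le J_T(\pi)+\zeta\sum_{t=1}^T\|r_t\|^2+C_GW^2\log^4(2W).$$

For regulation, where $r_t=0$, the additive term does not grow with $T$. The matching lower bound holds plant by plant.

**Theorem 3.2 (Lower bound for every plant).** *Fix $G,\widehat G$ and $\zeta\in(0,1)$. There are a policy $\pi$ with a finite filter, and a distribution over bounded disturbances and targets, with the following property.*

*Suppose a controller, possibly randomized, is run on $\widehat G$ under this distribution and has expected regret at most $\mathcal R$ against the policy $a=0$, where $\mathcal R\ge1$. Then on $G$, an adaptive adversary with $\|r_t\|\le C_G$ and $\|v_t^K\|\le C_G+\epsilon\max_{s<t}\|a_s\|$ forces*
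$$\mathbb E J_T(\mathsf{alg})\ge T-C_G\sqrt{\mathcal R},\qquad\mathbb E J_T(\pi)\le(1-\vec\delta^{\,2}+\zeta)T+C_G\big(\sqrt{\mathcal RT}+\mathcal R\big).$$

The policy $\pi$ belongs to $\Pi$ once $c$ is large enough.

### 3.3 Discussion of Results

- As $\zeta\to0$, Algorithm 2 drives its regret per round on the model to zero, and its ratio on each plant to at most $1/(1-\delta^2)$. By Theorem 3.2, no family of controllers that does the first can improve the second on any plant. This gives the gap an operational meaning.
- The optimal ratio involves neither $K$ nor the stability margin of the comparator.
- The lower bounds hide the model error inside the disturbance, which stays bounded whenever the inputs do. Against a deterministic controller, this disturbance can be fixed in advance. A randomized controller facing an oblivious adversary can instead explore to improve its model, as in [Sim20].

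## 4 Proof of Sharp Sensitivity (Theorem 2.1)

### 4.1 Moving a Deviation into the Model

Fix $\pi\in\Pi$. Let $f_t=a_t-a_t^\pi$ for $t\le T$, and $f_t=0$ afterwards. Put $z=G*f$, so that $z_t=v_t-v_t^\pi$ for $t\le T$. The following lemma underlies both upper bounds.

**Lemma 4.1.** *For any controller, any $\alpha$-strongly convex costs, and any $Q$ satisfying (2.2),*
$$J_T(\mathsf{alg})-J_T(\pi)\le\langle g,\widehat GQ*f\rangle+\delta_Q\|g\|\|z\|-\frac\alpha2\|z\|^2+C\alpha\max_t\|f_t\|^2.$$

*Proof.* By strong convexity, the left side is at most $\langle g,z\rangle-\frac\alpha2\|z\|_T^2$. By Assumption 1, $\|z\|^2-\|z\|_T^2\le C\max_t\|f_t\|^2$. By Parseval's identity and (2.2), $\|z-\widehat GQ*f\|\le\delta_Q\|z\|$. Apply Cauchy–Schwarz. ∎

### 4.2 Bounding the Signals

Set $\bar\delta=\max\{\delta,\eta^2/(C_0T)\}$. Apply Lemma 2.1 with $n=\lceil C\eta^{-1}\log^2(e/\bar\delta)\rceil$. We have $\bar\delta\log^2(e/\bar\delta)\le C\sqrt{\bar\delta}\le C\eta/\sqrt{C_0}$. So for large $C_0$,
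$$\delta_Q\le(1+\eta/5)\bar\delta,\qquad\|Q-I\|_{\ell_1}\le(n+1)C\bar\delta\le\tfrac14,\qquad\epsilon\le\tfrac1{8R}. \tag{4.1}$$

Let $A=\max_{t\le T}\|a_t\|$. Since $\hat y=y^K+\Delta_y*a$, Step 2 gives
$$A\le2R(W+\epsilon A)+A/2.$$
Hence $A\le8RW$ and $\|\hat y_t\|\le2W$. It follows that $v_t$, $f_t$ and $\varrho_t(Z)$, for $Z\in\mathcal Z$, have norm at most $CW$. Likewise $g_t$ and $b_t$ have norm at most $CLW$.

### 4.3 Bounding the Model Term

Substituting $y^K=\hat y-\Delta_y*a$ gives, for $t\le T$,
$$(Q*f)_t=a_t-(QM*\hat y)_t-\big((I-Q-QM\Delta_y)*a\big)_t.$$
By (4.1),
$$\|QM\|_{\ell_1}\le\tfrac54R,\qquad\|I-Q-QM\Delta_y\|_{\ell_1}\le\tfrac14+\tfrac5{32}<\tfrac12.$$
Truncating these two filters at lag $m$ therefore gives a point $Z_\star\in\mathcal Z$. Their coefficients decay geometrically beyond lag $n$, and our choice of $m$ ensures $m\ge n+C\log T$. Thus
$$\|\varrho_t(Z_\star)-(Q*f)_t\|\le CW/T.$$
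Similarly, $b_t$ is within $CLW/T$ of $\sum_{i\ge0}\widehat G^{[i]\top}g_{t+i}$. Exchanging sums yields
$$\langle g,\widehat GQ*f\rangle\le\sum_{t\le T}\langle b_t,\varrho_t(Z_\star)\rangle+CLW^2. \tag{4.2}$$

We use the memoryless guarantee for Semi-ONS, which is [Sim20, Proposition 4.1]. Its proof uses only the properties listed here.

**Fact 4.2.** *Consider losses $\tilde\ell_t(o_t+H_tZ)$ on a compact convex subset of $\mathbb R^d$ of diameter $D$. Suppose $\|H_t\|_{\rm op}\le R_H$, and $\tilde\ell_t$ is $\sigma$-strongly convex with gradient norm at most $\Lambda$ at all feasible arguments. With step size $1/\sigma$ and regularizer $1$, Semi-ONS has regret at most*
$$\frac{d\Lambda^2}{2\sigma}\log(1+TR_H^2)+\frac{\sigma D^2}2.$$

For the losses $\phi_t$ we have $\sigma=2\mu$, $d=(m+1)d_up$, $\Lambda\le CLW$, $R_H\le CW\sqrt m$ and $D^2\le Cd_u$. Each copy receives its loss before it acts again. Summing over copies and using $\phi_t(Z_t)=0$,
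$$\sum_t\langle b_t,\varrho_t(Z_\star)\rangle\le\mu\sum_t\|\varrho_t(Z_\star)\|^2+\mathcal R_0,\qquad\mathcal R_0=\frac{CL^2W^2d_up}{\alpha\eta^2}\log^4\frac{TW}\eta. \tag{4.3}$$

### 4.4 Concluding the Bound

Since $f=Xz$, we have $\sum_t\|\varrho_t(Z_\star)\|^2\le(5\chi/4)^2\|z\|^2+CW^2$. Also $\mu(5\chi/4)^2\le\eta\alpha/8$. Combining Lemma 4.1 with (4.2) and (4.3),
$$J_T(\mathsf{alg})-J_T(\pi)\le\delta_Q\|g\|\|z\|-\frac\alpha2\Big(1-\frac\eta4\Big)\|z\|^2+C\mathcal R_0\le\frac{\delta_Q^2\|g\|^2}{2\alpha(1-\eta/4)}+C\mathcal R_0.$$
Finally, $(1+\eta/5)^2/(1-\eta/4)\le1+\eta$ and $\bar\delta^2\le\delta^2+T^{-2}$. The $T^{-2}$ term is absorbed into $C\mathcal R_0$. ∎

## 5 Proof of the Competitive Ratio (Theorem 3.1)

The main step is the following.

**Proposition 5.1 (Calibration).** *Under the hypotheses of Theorem 3.1, for any $m$ and $\eta\le1$, Algorithm 2 satisfies $\sup_t\|a_t\|\le C_GW$ and*
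$$\|S_{[1,T]}\|\le3\eta E_{[1,T]}+C_GW^2\log^4(2W).$$

### 5.1 Every Direction Admits a Response

For $F\in\mathcal F$, define $\Phi_F=G^*\widehat GFG$ on the unit circle. Consider the compact set
$$\mathcal A=\{F:\|F\|\le1,\ \ \mathrm{Re}\,x^*\Phi_F(\lambda)x\ge\eta\|G(\lambda)x\|^2\text{ for all }|\lambda|=1\text{ and all }x\}.$$

**Lemma 5.2.** *Suppose $\delta<1$.*

*(a) For $F\in\mathcal A$, the filter $FG$ has a causal inverse, and $\|(FG)^{-1}\|_{\ell_1}\le C_G$.*

*(b) There is $j_0\le C_G$ such that, for every $F\notin\mathcal A$ with $\|F\|\le1$, some $j\le j_0$ satisfies*
$$\tfrac12\mathrm{Re}\,x_j^*\Phi_F(\lambda_j)x_j-\eta\|G(\lambda_j)x_j\|^2\le-\frac{\eta}{4\chi^2}. \tag{5.1}$$

*Proof.* For a continuous invertible matrix function on the circle, let $\mathrm w(\cdot)$ be the winding number of its determinant. It adds under products and changes sign under adjoints. It vanishes when the Hermitian part is positive definite, by the straight-line homotopy to $I$. For a stable rational causal filter, it counts the zeros of the determinant in the disk.

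Lemma 2.1 provides $Q$ with $\delta_Q<1$. By (2.2),
$$\mathrm{Re}\,x^*G^*\widehat GQx\ge(1-\delta_Q)\|Gx\|^2>0\qquad(x\ne0).$$
So $G^*\widehat G$ and $Q$ are invertible on the circle, and $\mathrm w(G^*\widehat G)=-\mathrm w(Q)\le0$. Exchanging the plant and the model gives $\mathrm w(\widehat G^*G)\le0$. Therefore $\mathrm w(G^*\widehat G)=0$.

For $F\in\mathcal A$ we have $\mathrm w(\Phi_F)=0$, and so $\mathrm w(FG)=0$. Hence $\det(FG)$ has no zeros in the closed disk, and $FG$ has a stable causal inverse. Inversion is continuous in the Banach algebra of causal $\ell_1$ filters, so compactness of $\mathcal A$ proves (a).

If $F\notin\mathcal A$, some $\lambda$ and unit $x$ make the expression in (5.1) less than $-\frac\eta2\|G(\lambda)x\|^2\le-\eta/(2\chi^2)$. This expression is continuous in $(\lambda,x)$, uniformly over $\|F\|\le1$. A sufficiently long initial segment of the dense sequence proves (b). ∎

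### 5.2 The Level Stays Bounded

**Lemma 5.3.** *For a sufficiently large constant $k_0$, depending on the same quantities as $C_G$, the level never exceeds $k_\star=k_0+\lceil\log_2W\rceil$.*

*Proof.* Write $k=k_\star$. Constants below do not depend on $k_0$.

While the level is at most $k$, all inputs have norm at most $2^k$. Consequently $\varepsilon_t\le C4^k\le k4^k$. So the level cannot jump past $k$, and at level $k$ no block is aborted because of $\varepsilon_t$. It remains to find, for each $F$, a trial that cannot fail.

*Case $F\in\mathcal A$.* We show that trial 0 cannot fail. By Lemma 5.2(a), $(FG)^{[0]}$ is invertible, so $(F*v)_t=0$ has a unique solution $a_t$.

Let $t_1$ be the first round after the pause. Split $a=a^{\rm old}+a^{\rm new}$ at $t_1$, with the proposed solution as the last entry of $a^{\rm new}$. From $t_1$ onwards,
$$FG*a^{\rm new}=-F*(v^K+G*a^{\rm old}).$$
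The pause lasts $k$ rounds, so each entry on the right has norm at most $C_G(W+2^k\rho^k)$. By Lemma 5.2(a), the proposed input obeys a bound of the same form. For large $k_0$, this is at most $2^k$.

Each round of the pause adds at most $C_G4^k$ to the score. Afterwards $F*v$ vanishes, so $\|(\widehat GF*v)_t\|\le C_G2^k\rho^{t-t_1}$. The score therefore stays below $C_G(k+1)4^k\le k^24^k$.

*Case $F\notin\mathcal A$.* Take $j\le j_0\le k$ as in Lemma 5.2(b). During trial $j$, both $v_t$ and $v_t-r_t$ equal
$$2^k\,\mathrm{Re}\big(\lambda_j^{-t}G(\lambda_j)x_j\big),$$
up to an error $C_GW$ per round and a transient of total mass $C_G2^k$. The same holds for $(\widehat GF*v)_t$, with $\widehat GFG$ in place of $G$.

Now use the identity
$$\langle\mathrm{Re}(\lambda^{-t}\xi),\mathrm{Re}(\lambda^{-t}\xi')\rangle=\tfrac12\mathrm{Re}\,\xi^*\xi'+\tfrac12\mathrm{Re}\,(\lambda^{-2t}\xi^\top\xi').$$
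Since $\lambda_j^2\ne1$, the oscillating terms have bounded partial sums. By (5.1), the score after $n$ rounds is at most
$$n4^k\Big(-\frac\eta{4\chi^2}+C_GW2^{-k}\Big)+C_G4^k.$$
For large $k_0$ the bracket is negative, and the score never exceeds $k^24^k$. ∎

### 5.3 Proof of Proposition 5.1

Lemma 5.3 gives the input bound. It also shows that at most $k_\star$ blocks are aborted. Put $B=B_{k_\star}$.

Consider a complete block $I$ at level $k$. Every energy up to its end is at most $k4^k$. Since $\|F\|_{\ell_1}\le\sqrt{m+1}$, one round adds at most $\Gamma k4^k$ to a score. Each of the at most $2k$ trials thus has score at most $2\Gamma k^24^k$. Their total is at most $\eta B_k\le\eta E_I$, so
$$\langle F,S_I\rangle\le2\eta E_I. \tag{5.2}$$

Next, let $I$ be any interval, and suppose all earlier energies are at most $V$. Split $v$ into its parts before and within $I$. Cauchy–Schwarz and the geometric decay of $\widehat G$ give
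$$\|S_I\|\le C_G(E_I+V).$$
Every block has energy at most $2B$. Hence every block, and every initial part of one, has $\|S_I\|\le C_GB$. A complete block also has $\|S_I\|\le C_GE_I$, because $V\le B_k\le E_I$.

Suppose a complete block starts with $\|S\|\ge\bar S:=C_GB/\eta$, with $C_G$ large enough. By (5.2),
$$\|S+S_I\|\le\|S\|+\langle F,S_I\rangle+\frac{\|S_I\|^2}{2\|S\|}\le\|S\|+3\eta E_I.$$
Sum from the last block that starts with $\|S\|<\bar S$. That block, the aborted blocks, and the block unfinished at time $T$ each add at most $C_GB$. Therefore
$$\|S_{[1,T]}\|\le\bar S+(k_\star+2)C_GB+3\eta E_{[1,T]}.$$
Finally, $k_\star B\le C_GW^2\log^4(2W)$. ∎

### 5.4 Concluding the Bound

Apply Lemma 2.1 with $\bar\delta=\max\{\delta,\zeta/4\}$ and $n=\lceil C/\zeta\rceil$, so that $\delta_Q^2\le\delta^2+\zeta/2$. For tracking costs, $\alpha=2$ and $g=2(v-r)$. Maximizing over $\|z\|$ in Lemma 4.1 gives
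$$(1-\delta_Q^2)J_T(\mathsf{alg})\le J_T(\pi)+2\langle v-r,\widehat GQ*f\rangle_T+C_GW^2. \tag{5.3}$$

Since $y^K=y-G_y*a$ and $a=Xv$, we have $Q*f=F_\pi*v$ up to time $T$, where
$$F_\pi=Q\big((I+MG_y)X-M[I\;\;0]\big).$$
Uniformly over plants and $\pi\in\Pi$, the Frobenius norm of $F_\pi$ is at most $C_\zeta:=C(n+1)\sqrt{d_u}$. Its coefficients decay geometrically beyond lag $n$.

Choose $m$ so that the tail of $F_\pi$ beyond lag $m$ has $\ell_1$ norm at most $\zeta/(12R)$, and set $\eta=\zeta/(72C_\zeta)$. The tail contributes at most $\frac\zeta{12}E_{[1,T]}$ to the middle term of (5.3). By Proposition 5.1, the remaining part contributes at most
$$2C_\zeta\|S_{[1,T]}\|\le\tfrac\zeta{12}E_{[1,T]}+C_GW^2\log^4(2W).$$
Substituting $E_{[1,T]}\le3J_T(\mathsf{alg})+2\|r\|_T^2$ proves the theorem. ∎

## 6 Conclusion

The quadratic sensitivity of [Sim20] is the small-error form of an exact law. A model at gap $\delta$ from the plant costs a factor $1/(1-\delta^2)$.

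**Future Work.** The constant $C_G$ in Theorem 3.1 comes from compactness, and explicit bounds would be valuable. That theorem is also limited to quadratic tracking costs, and it does not cover pairs with $\vec\delta<\delta=1$.

**Open Question: When Should the Model Be Distrusted?** Theorem 2.2 shows that, on small balls, sacrificing performance on the model gains nothing in the worst case. We do not know the minimax ratio on large balls, where such a sacrifice may help.

## Appendix A. Omitted Proofs from Section 2

### A.1 Proof of Lemma 2.1

Put $D=Q_\star-I$ and $E=G-\widehat GQ_\star=\Delta-\widehat GD$. By (2.1), $\|E\|_\infty\le R\bar\delta$. Since $XE=-D$, both $\|D\|_\infty$ and $\|\Delta\|_\infty$ are at most $C\bar\delta$. Hence
$$\|\Delta^{[i]}\|\le\min\{C\bar\delta,\,2c\rho^i\}.$$
Summing gives the bound on $\epsilon$. Summing with weight $i$ shows that $\Delta$ is $C\bar\delta\log^2(e/\bar\delta)$-Lipschitz on the circle. Both $G$ and $\widehat G$ are $C$-Lipschitz there.

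Let $j_n$ be a Jackson kernel: an even, nonnegative trigonometric polynomial of degree at most $n$, with $\int j_n=1$ and $\int_{-\pi}^{\pi}|\theta|j_n(\theta)\,d\theta\le C/n$. Define
$$Q(\lambda)=\int Q_\star(\lambda e^{\mathrm i\theta})j_n(\theta)\,d\theta.$$
This is a real causal filter of degree at most $n$, and $\|Q-I\|_\infty\le\|D\|_\infty$. With $\lambda'=\lambda e^{\mathrm i\theta}$, for almost every $\theta$,
$$\begin{aligned}\|(\Delta(\lambda)-\widehat G(\lambda)D(\lambda'))x\|&\le\|E(\lambda')x\|+C\bar\delta\log^2(e/\bar\delta)|\theta|\|x\|\\&\le\bar\delta\|G(\lambda)x\|+C\bar\delta\log^2(e/\bar\delta)|\theta|\|x\|.\end{aligned}$$
Integrate against $j_n$ and use $\|x\|\le\chi\|G(\lambda)x\|$. ∎

### A.2 Proof of Corollary 2.3

Here $O(\cdot)$ hides the fixed problem constants.

*Lower bound.* Apply Theorem 2.2 with $\widehat G_y=0$ and $\delta=1/U$. The disturbances are bounded by a constant. For large $U$, the plants and policies constructed in Appendix B.2 satisfy Assumption 1. On one of the two plants, the expected regret is at least $T/U^2-O(1)$.

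*Upper bound.* We use large deterministic probes, as in [CH21]. For each coordinate $j$, play $a=U\mathbf e_j$ and then $h=\lceil C\log T\rceil$ zeros. This phase incurs regret $O(U^2\log T)$.

Dividing the outputs by $U$ estimates each $G_y^{[i]}$, for $1\le i\le h$, to within $O(1/U)$, whatever the adversary does. Replace each estimate by a nearest matrix that obeys the decay bound; this at most doubles the error. Set later coefficients to zero. Geometric decay gives $\delta\le\chi\epsilon=O(\log U/U)$.

Now start Algorithm 1 afresh with $\eta=1$, treating the remaining response to the probes as part of $v^K$. That response has total mass $O(1)$. Restarting a comparator at this time also changes its trajectory by total mass $O(1)$, and hence its cost by $O(1)$. For large $U$, Theorem 2.1 applies and its inputs respect the limit $U$. The total regret is $\widetilde O(U^2+T/U^2)=\widetilde O(T/U^2)$. ∎

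## Appendix B. Lower Bounds

Constants here have the dependence specified in the respective theorem. Both proofs use two observations.

First, the adversary can realize any sequence $y^K$ by taking $e_t=y_t^K$ and $w_t=-B_\star Ke_t$.

Second, it can *mask* the plant. Given a nominal sequence $y^0$ for the model, it chooses on the plant
$$y^K=y^0-\Delta_y*a,\qquad\text{so that}\qquad v^K=[I;K]y^0-\Delta*a. \tag{B.1}$$
This choice uses only past inputs, since $\Delta^{[0]}=0$. By (1.1), the controller then sees exactly the trajectory it would see on the model.

### B.1 Proof of Theorem 3.2

Let $P$ denote orthogonal projection. Taking adjoints in Definition 2.1 gives $\vec\delta=\|P_{\mathcal V}P_{\widehat{\mathcal V}^\perp}\|$.

Exponentially decaying sequences are dense in $\widehat{\mathcal V}^\perp$. Indeed, $P_{\widehat{\mathcal V}}=\mathsf T\mathsf T^*$, where $\mathsf T$ is convolution by $\widehat G_0$, and $\mathsf T^*$ preserves finite support. So we can choose an exponentially decaying unit vector $\gamma\perp\widehat{\mathcal V}$, and a finitely supported $q$, with
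$$\|\gamma+G*q\|^2\le1-\vec\delta^{\,2}+\zeta.$$
We view both as filters with scalar input.

Let $\xi_t$ be independent random signs. On the model, take
$$y_t^0=\xi_t\mathbf e_1,\qquad r=[I;K]y^0-\gamma*\xi.$$
Then $v-r=\gamma*\xi+\widehat G*a$. The policy $a=0$ has expected cost $\mathbb E\|\gamma*\xi\|_T^2\ge T-C$.

Put $\mathsf A=\mathbb E\|a\|_T^2$, which is finite because the expected regret is. Consider
$$\beta_s=\sum_{i\ge0}\widehat G^{[i]\top}(\gamma*\xi)_{s+i}.$$
For $j\le s$, the coefficient of $\xi_j$ in $\beta_s$ is $\sum_i\widehat G^{[i]\top}\gamma^{[i+s-j]}$. This vanishes because $\gamma\perp\widehat{\mathcal V}$. The input $a_s$ depends only on $\xi_{\le s}$ and private randomness, so $\mathbb E\langle a_s,\beta_s\rangle=0$.

Truncating $\beta_s$ at time $T$ changes it by at most $C\rho^{T-s}$. Hence
$$|\mathbb E\langle\gamma*\xi,\widehat G*a\rangle_T|\le C\sqrt{\mathsf A}.$$
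Since $\|\widehat G*a\|_T\ge\|a\|_T/\chi$, the regret hypothesis gives $\mathsf A/\chi^2-C\sqrt{\mathsf A}\le\mathcal R$. Therefore $\mathsf A\le C\mathcal R$, and $\mathbb EJ_T(\mathsf{alg})\ge T-C\sqrt{\mathcal R}$.

On $G$, use the same targets and the masking (B.1). The controller's trajectory and cost are unchanged. Let $\pi$ play $a^\pi=q*(\mathbf e_1^\top y^K)$. Then
$$v^\pi-r=(\gamma+Gq)*\xi-(\Delta+Gq\,\mathbf e_1^\top\Delta_y)*a.$$
By the triangle inequality,
$$\big(\mathbb EJ_T(\pi)\big)^{1/2}\le\big((1-\vec\delta^{\,2}+\zeta)T\big)^{1/2}+C\sqrt{\mathcal R}.$$
Squaring completes the proof. ∎

### B.2 Proof of Theorem 2.2

**The two plants.** Put $\beta=\chi\|\widehat G\|_\infty\ge1$, so that $\beta\delta\le1/8$. Write $\delta=\sin\theta$. Choose unit vectors $\mathsf x\in\mathrm{range}\,\widehat G(1)$ and $\mathsf n\perp\mathrm{range}\,\widehat G(1)$. Define
$$\mathsf x_\pm=\cos\theta\,\mathsf x\pm\sin\theta\,\mathsf n,\qquad E_\pm=(\cos\theta\,\mathsf x_\pm-\mathsf x)\mathsf x^\top,$$
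$$G_\pm=(I+\lambda E_\pm)\,\widehat G\,(I+\lambda XE_\pm\widehat G)^{-1}.$$
We have $\|E_\pm\|=\delta$, so the inverse is stable. Also $XG_\pm=I$ and $G_\pm^{[0]}=\widehat G^{[0]}$. Thus each $G_\pm$ is a plant.

Its graph is $(I+\lambda E_\pm)\widehat{\mathcal V}$. The angle between any nonzero sequence and its image under $I+\lambda E_\pm$ has sine at most $\delta$. Both directed gaps are therefore at most $\delta$.

Direct computation gives
$$\|G_\pm\|_\infty\le\tfrac97\|\widehat G\|_\infty,\qquad\Delta_\pm:=G_\pm-\widehat G=(I-G_\pm X)\lambda E_\pm\widehat G.$$
With $z=\widehat G*a$, it follows that
$$\|\Delta_\pm*a\|_T\le(1+\tfrac97\beta)\delta\|z\|_T\le\tfrac27\|z\|_T. \tag{B.2}$$
On a disk of some radius $\bar\lambda>1$ independent of $\delta$, the model is analytic and $\|\lambda\widehat G(\lambda)\|\le2\|\widehat G\|_\infty$. Cauchy's estimate on that disk gives $\|\Delta_\pm^{[i]}\|\le C\delta\bar\lambda^{-i}$.

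We will use one consequence of this decay. Let $G'$ be any of the three plants, and let $\nu\perp\mathrm{range}\,G'(1)$ have norm at most one. For every input sequence $a'$,
$$\Big|\sum_{t\le T}\langle\nu,(G'*a')_t\rangle\Big|=\Big|\sum_{s\le T}\sum_{i>T-s}\nu^\top G'^{[i]}a'_s\Big|\le C\|a'\|_T. \tag{B.3}$$

**The controller's cost.** Take $y^0\equiv\mathbf e_1$ and $r=[I;K]\mathbf e_1-\mathsf n$, and mask both plants by (B.1). The decay of $\Delta_\pm$ gives the claimed bound on $v^K$. On both plants, $v_t-r=\mathsf n+z_t$. By (B.3) and $\|a\|_T\le\chi\|z\|_T$,
$$J_T(\mathsf{alg})\ge T+\|z\|_T^2-C\|z\|_T\ge T-C. \tag{B.4}$$

**The comparators' cost.** The range of $G_\pm(1)$ is spanned by $\mathsf x_\pm$ and the part of $\mathrm{range}\,\widehat G(1)$ orthogonal to $\mathsf x$. Put
$$q_\pm=\mp\delta X\mathsf x_\pm,\qquad\mathsf n_\pm=\mathsf n+G_\pm(1)q_\pm=\cos^2\theta\,\mathsf n\mp\sin\theta\cos\theta\,\mathsf x.$$
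Then $\mathsf n_\pm\perp\mathrm{range}\,G_\pm(1)$ and $\|\mathsf n_\pm\|^2=1-\delta^2$.

Let $\pi_\pm$ play $a_t^\pi=q_\pm\mathbf e_1^\top y_t^K$. Up to a transient of total mass at most $C$, its tracking error is $\mathsf n_\pm+d_\pm$, where
$$d_\pm=-\Delta_\pm*a-G_\pm q_\pm\mathbf e_1^\top\Delta_{\pm,y}*a=z-G_\pm*a'_\pm$$
for a sequence with $\|a'_\pm\|_T\le C\|z\|_T$.

Since $\|G_\pm\|_\infty\|q_\pm\|\le9/56$, inequality (B.2) gives $\|d_\pm\|_T\le\frac13\|z\|_T$. Expanding the square and applying (B.3),
$$J_T^\pm(\pi_\pm)\le(1-\delta^2)T+2\sum_{t\le T}\langle\mathsf n_\pm,z_t\rangle+\tfrac19\|z\|_T^2+C(1+\|z\|_T).$$
The average of $\mathsf n_+$ and $\mathsf n_-$ is a multiple of $\mathsf n$. By (B.3), the average of the two linear terms is therefore at most $C\|z\|_T$. Comparing with (B.4),
$$(1-\delta^2)J_T(\mathsf{alg})-\tfrac12\big(J_T^+(\pi_+)+J_T^-(\pi_-)\big)\ge\Big(\frac{63}{64}-\frac19\Big)\|z\|_T^2-C(1+\|z\|_T).$$
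The right side is bounded below by a constant. ∎
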